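# UNDECIDABILITY OF SET-VALUED SECOND DERIVATIVES IN SIX VARIABLES, AND A LIMIT TO STABILITY TESTS FOR PROGRAMS WITH $C^{1,1}$ DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klatte, Kummer and Walzebok gave second-order conditions for $C^{1,1}$ programs in terms of a set-valued directional derivative of the gradient, or of an outer estimate $H$ of it. We prove two limits to this approach. First, in six or more variables it is undecidable whether a given polyhedral multifunction is such a derivative. Second, consider all $C^{1,1}$ objectives whose gradient vanishes at the origin and obeys a given polyhedral estimate $H$. They are minimized over a polyhedral cone and perturbed by small quadratic forms. A condition on matrices decides whether the origin is a strongly stable *local minimizer* for all of them. Whether it is a strongly stable *stationary solution* for all of them is undecidable, already for one fixed cone in $R^6$.

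**Key words.** Programs with $C^{1,1}$ data, Thibault derivative, outer estimates, isolated stationary solution, strong stability, domino problem

## 1. Introduction

For a mapping $F$ which is Lipschitzian near $0\in R^n$, put
$$\Delta F(0;h):=\{z \;/\; \lambda_k^{-1}(F(x^k+\lambda_kh)-F(x^k))\to z \text{ for some } x^k\to0,\ \lambda_k\to+0\}.$$
This derivative is due to Thibault [13] and Kummer [10]. For a function $f\in C^{1,1}$, i.e., one with locally Lipschitzian gradient, we write $\Delta^2f(h):=\Delta(Df)(0;h)$.

Klatte, Kummer and Walzebok [8] use this derivative in place of the Hessian. From a list (P1)–(P7) of its properties and a Taylor formula, they obtain sufficient conditions for a stationary solution to be a strict, isolated or strongly stable local minimizer. In [8, §4.1] they replace the derivative by a multifunction $H$ containing it. We ask whether the list can be completed to a description of all possible derivatives, and whether one can extract all the information on stability which an estimate $H$ contains.

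We identify multifunctions with their graphs. We call $H:R^n\rightrightarrows R^n$ *admissible* if it is closed, has nonempty values, satisfies $H(\lambda h)=\lambda H(h)$ for all real $\lambda\ne0$, and obeys a bound $\|z\|\le L\|h\|$ for $z\in H(h)$. We call it *polyhedral* if it is a finite union of rational convex polyhedral cones. A list of these cones is the input of the decision problems below. By (P1), (P2), (P4) and (P5) of [8], the multifunction $\Delta F(0;\cdot)$ is admissible, and
$$\Delta F(0;h)\subset J_{Cl}F(0)\,h, \tag{1.1}$$
where $J_{Cl}$ is Clarke's generalized Jacobian.

Given an admissible $H$, put
$$\mathcal F(H):=\{f\in C^{1,1}(R^n)\;/\;Df(0)=0,\ \Delta^2f\subset H\}.$$
For $f\in\mathcal F(H)$ and a convex polyhedral cone $C$, consider
$$P(t):\qquad \min_x\{f(x)+\tfrac12x^Ttx\;/\;x\in C\},$$
where $t$ ranges over the symmetric matrices. A point $x\in C$ is a *stationary solution* if $(Df(x)+tx)^T(x'-x)\ge0$ for all $x'\in C$. The origin is stationary for every $t$. Hence it is *strongly stable* with respect to this family, in the sense of [8], exactly if it is the only stationary solution in some fixed neighborhood for all small $t$. Strong stability will refer to this family throughout.

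For Clarke's derivatives, realization problems have positive answers. Bartl and Fabian [1] showed that every nonempty compact convex set of matrices is a generalized Jacobian. Related results on subdifferentials are given by Bivas, Daniilidis and Quincampoix [3] and by Daniilidis, Deville and Tapia-García [6]. For a single known function, generalized derivatives yield exact criteria for several kinds of Lipschitz stability, cf. Kummer [10] and Klatte and Kummer [7]. We know of no earlier solution of the realization problem for $\Delta$, nor of the problem of deciding stability from an outer estimate.

Section 2 treats the cases in which matrices suffice, namely convex-valued derivatives and local minimizers. Section 3 contains the main results. Theorem 3.5 shows that polyhedral derivatives cannot be recognized if $n\ge6$. Theorem 3.6 shows, for a fixed cone in $R^6$, that neither isolation nor strong stability of the origin for all $f\in\mathcal F(H)$ can be decided. Both proofs reduce from the domino problem, whose undecidability is Berger's theorem [2]. The difficulty is that $H$ only restricts pairs of points and knows neither their position nor their distance. We construct gradients for which one increment forces an entire lattice, together with a tiling on it. Section 4 discusses consequences and the scope of the results.

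We write $\|\cdot\|$ for the maximum norm, $B$ for its unit ball and $|\cdot|$ for the Euclidean norm. Vector inequalities are componentwise, and $e:=(1,1)$. A *secant* of a mapping $\Phi$ is a pair $(x'-x,\Phi(x')-\Phi(x))$, and $\operatorname{Sec}\Phi$ is the closure of the set of all multiples of secants. By $\mathcal A(H)$ we denote the set of symmetric matrices $A$ with $Ah\in H(h)$ for all $h$. We call $H$ *star-shaped* if $[0,1]\cdot H(h)\subset H(h)$ for all $h$. Finally, $\omega:R\to[0,1]$ is a fixed smooth function with support in $(-1,1)$ which equals 1 on $[-\frac12,\frac12]$.

## 2. Convex-valued derivatives and local minimizers

We first pass between derivatives at a point and mappings on the whole space. The first lemma is the usual blow-up argument.

**Lemma 2.1:** Let $F$ be Lipschitzian near 0, let $H\supset\Delta F(0;\cdot)$ be admissible, and let $x^k\to0$, $\lambda_k\to+0$. Then a subsequence of
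$$\Phi_k(x):=\lambda_k^{-1}(F(x^k+\lambda_kx)-F(x^k))$$
converges locally uniformly to a mapping $\Phi$ on $R^n$ with $\Phi(0)=0$ and $\operatorname{Sec}\Phi\subset H$. Each $z\in\Delta F(0;h)$ equals $\Phi(h)$ for some such $\Phi$.

*Proof:* The subsequence exists by the Arzelà–Ascoli theorem. The base points $x^k+\lambda_kx$ show that $\Phi(x+h)-\Phi(x)\in\Delta F(0;h)$. For the last assertion, take sequences which define $z$. //

**Lemma 2.2:** Let $H$ be admissible and star-shaped. For $j=1,2,\dots$, let $h^j\ne0$, and let $\varphi_j\in C^{1,1}(R^n)$ satisfy $\varphi_j(0)=0$, $D\varphi_j(0)=0$ and $\operatorname{Sec}D\varphi_j\subset H$. Then there are $f\in\mathcal F(H)$ and $\lambda_j\to+0$ such that
$$Df(\lambda_jh^j)=\lambda_jD\varphi_j(h^j)\quad\text{for all } j.$$

*Proof:* Put
$$g_j(x):=\lambda_j^2\varphi_j(x/\lambda_j),\qquad \chi_j(x):=\omega\Big(2^{-j}\log\frac{|x|}{\lambda_j|h^j|}\Big),\qquad \chi_j(0):=0.$$
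Let $\lambda_j$ tend to zero so fast that the supports of the $\chi_j$ are disjoint and shrink to the origin. Then $f:=\sum_j\chi_jg_j$ has the required gradients at $\lambda_jh^j$, and $f(x)=O(|x|^2)$ gives $Df(0)=0$.

With constants $c$ independent of $j$, we have
$$|g_j(x)|\le c|x|^2,\qquad |Dg_j(x)|\le c|x|,\qquad |D^i\chi_j(x)|\le c2^{-j}|x|^{-i}\quad(i=1,2).$$
So $g_jD\chi_j$ has Lipschitz modulus at most $c2^{-j}$. For $0<|x'|\le|x|$, moreover,
$$|\chi_j(x)-\chi_j(x')|\,|Dg_j(x')|\le c2^{-j}|x'|\log(|x|/|x'|)\le c2^{-j}|x-x'|,$$
and the left side vanishes if $x'=0$. Consequently, for $|x'|\le|x|$,
$$Df(x)-Df(x')=\sum_j\chi_j(x)\,(Dg_j(x)-Dg_j(x'))+\rho,\qquad |\rho|\le c|x-x'|\sum_{j\in J(x)}2^{-j}.$$
Here $J(x)$ consists of those $j$ for which the support of $\chi_j$ meets the closed ball of radius $|x|$. The first sum has at most one nonzero term, so it belongs to $H(x-x')$. The second sum is bounded and tends to zero as $x\to0$. Thus $Df$ is Lipschitzian and $\Delta^2f\subset H$. //

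Suppose that $\Delta^2f\subset H$. Every limit $A$ of Hessians $D^2f(x^k)$ with $x^k\to0$ is symmetric. Taking $\lambda_k$ small enough shows $Ah\in\Delta^2f(h)$, so $A\in\mathcal A(H)$. Hence (1.1) gives
$$\Delta^2f(h)\subset(\operatorname{conv}\mathcal A(H))\,h. \tag{2.1}$$
This leads to a counterpart for gradients of the theorem in [1].

**Proposition 2.3:** An admissible $H$ with convex values equals $\Delta^2f$ for some $f\in C^{1,1}(R^n)$ if and only if $H(h)=\mathcal A(H)h$ for all $h$.

*Proof:* The set $\mathcal A(H)$ is convex, so necessity follows from (2.1).

For sufficiency, subtract a member of $\mathcal A(H)$, which makes $H$ star-shaped. Let $(A_j,h^j)$ run infinitely often through each element of a countable dense subset of $\mathcal A(H)\times(R^n\setminus\{0\})$. Apply Lemma 2.2 to $\varphi_j(x)=\frac12x^TA_jx$. Then $\Delta^2f$ is a closed subset of $H$ containing all pairs $(h^j,A_jh^j)$, and so it equals $H$. //

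**Proposition 2.4:** Let $H$ be admissible. The origin is a strongly stable local minimizer of $P(0)$ for every $f\in\mathcal F(H)$ if and only if
$$h^TAh>0\quad\text{for all } A\in\mathcal A(H),\ h\in C\setminus\{0\}. \tag{2.2}$$

*Proof:* Assume (2.2), and let $f\in\mathcal F(H)$. As $x\to0$ in $C\setminus\{0\}$, each accumulation point $(h,z)$ of $(x,Df(x))/|x|$ lies in $\Delta^2f$. By (2.1) it satisfies $h^Tz>0$. Hence $x^TDf(x)\ge c|x|^2$ on $C$ near 0, for some $c>0$. Integration along rays shows that 0 is a local minimizer. A stationary solution satisfies $x^TDf(x)+x^Ttx=0$, which for small $x$ and $t$ forces $x=0$.

Conversely, take $f(x)=\frac12x^TAx$ with $A\in\mathcal A(H)$. Minimality gives $f\ge0$ on $C$. A zero of $f$ in $C\setminus\{0\}$ would give a ray of minimizers, contrary to strong stability. //

The sufficiency part is essentially the generalized Hessian condition of Klatte and Tammer [9], cf. also [8, §3]. For polyhedral $H$ and rational $C$, the criteria in both propositions are decidable by Tarski's theorem [12].

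## 3. Directional derivatives which encode tilings

A *tile set* consists of tiles $1,\dots,N$ and two relations saying which tile may stand to the right of, or above, which other tile. A *tiling* is a map $\tau:Z^2\to\{1,\dots,N\}$ respecting these relations. By [2], no algorithm decides whether a given tile set has a tiling.

We may assume that each tile has a *color* in $(Z/3Z)^2$, and that the relations require the color to increase by $(1,0)$ to the right and by $(0,1)$ upwards. Taking the product of a tile set with $(Z/3Z)^2$ achieves this without affecting the existence of tilings. The constants $\Lambda,K,L,\delta,\delta',m$ below do not depend on the tile set.

### Marks on a line

We need a $C^1$ function $b$ on $R^2$, quadratic on each of finitely many rational polygons and zero elsewhere, such that
$$\operatorname{supp}b\subset\tfrac1{10}B,\quad Db(0)=(0,1),\quad|\partial_2b|\le1,\quad \partial_2b(q)\le1-4\|q\|\ \text{ on } \operatorname{supp}b. \tag{3.1}$$

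To obtain it, let $\eta$ be the piecewise linear hat function at 0 on the integer mesh with directions $(1,0),(0,1),(1,1)$, and let $\xi=(1,-1)$. The function $b^0(q)=\int_0^1\eta(q-s\xi)\,ds$ is the Zwart–Powell box spline, which is $C^1$ and piecewise quadratic [4]. Its derivative along $\xi$ is $\eta(q)-\eta(q-\xi)$. This is piecewise affine, lies in $[-1,1]$, and equals 1 only at $q=0$. Choose a rational basis whose first vector is orthogonal to $Db^0(0)$ and whose second vector is $\xi$. In these coordinates, $b(q):=\varepsilon b^0(q/\varepsilon)$ satisfies (3.1) for small rational $\varepsilon>0$.

Put $b_\theta(q):=\theta^2b(q/\theta)$ for $0<\theta\le1$, and $b_0:=0$. As a function of $(q,\theta)\in R^2\times[0,1]$, this is $C^1$ and quadratic on each of finitely many rational polyhedra covering the domain. In particular, its gradient is Lipschitzian. Define
$$c_\theta(r,y_1,y_2):=\sum_{i\in Z}\big(b_\theta(r-4i-1,y_2)-b_\theta(r-4i,y_1)\big).$$
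For fixed $\theta,y_1,y_2$, let $\gamma(r)\in R^2$ be its gradient with respect to $(y_1,y_2)$. Then $\gamma$ is 4-periodic and has a Lipschitz modulus $\Lambda$, a positive integer independent of $\theta,y_1,y_2$. For $\theta=1$ and $y_1=y_2=0$ we have $\gamma(1)-\gamma(0)=e$. The next lemma shows that this difference quotient reveals both scale and position.

**Lemma 3.1:** Let $s>0$, $\mu\in[0,1]$ and $\varepsilon\in[0,\frac14]$, and suppose
$$\mu s^{-1}(\gamma(r+s)-\gamma(r))\ge(1-\varepsilon)e. \tag{3.2}$$
Then $|s-1|\le2\varepsilon$. If $\varepsilon=0$, then $s=\mu=\theta=1$, $r\in4Z$, $y_1=y_2=0$, and equality holds in (3.2).

*Proof:* Both components of $\gamma(r+s)-\gamma(r)$ are nonzero. So one of the points $r,r+s$ lies within $\frac1{10}$ of $4Z$, and the other lies within $\frac1{10}$ of $4Z+1$. Each component is therefore, up to sign, a single value of $\partial_2b_\theta$. It follows that $(1-\varepsilon)s\le1$, whence $s\le1+2\varepsilon\le\frac32$.

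This leaves only the case $r=4i+a$, $r+s=4i+1+a'$ with $|a|,|a'|\le\frac1{10}$. The two components are then $\partial_2b_\theta(a,y_1)$ and $\partial_2b_\theta(a',y_2)$. With $d:=\|(a,a',y_1,y_2)\|$, we get from (3.1)
$$1-\varepsilon-2d\le(1-\varepsilon)s\le\mu(\theta-4d)\le1-4d.$$
Thus $2d\le\varepsilon$ and $s\ge1-\varepsilon$. For $\varepsilon=0$ we obtain $d=0$, $s=1$ and $\mu\theta=1$. //

### The multifunctions

Write $x=(p,y)\in R^2\times R^4$. Split gradients as $z=(z^0,z^1,z^2)$, where the three blocks in $R^2$ correspond to $p$, $(y_1,y_2)$ and $(y_3,y_4)$. Let $\tilde b_\theta(p):=b_\theta(p_1+p_2,p_2-p_1)$, so that $D\tilde b_1(0)=(-1,1)$. For a tiling $\tau$ of $Z^2$, or of a part of it, put
$$\varphi_{\tau,\theta}(x):=c_\theta(p_1,y_1,y_2)+c_\theta(p_2,y_3,y_4)+\sum_k\Big(3^{-N-\tau_k}\,\tilde b_\theta(p-4k-e)-3^{-\tau_k}\,\tilde b_\theta(p-4k)\Big),$$
where $k$ runs over the domain of $\tau$. The gradients with respect to $(x,\theta)$ are uniformly bounded and have a common Lipschitz modulus $L$, a positive integer. Below, $D$ denotes the gradient in $x$. With $\langle\sigma,\sigma'\rangle:=3^{-\sigma}+3^{-N-\sigma'}$, we have
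$$D\varphi_{\tau,1}(4l+e,0)-D\varphi_{\tau,1}(4k,0)=\big(\langle\tau_k,\tau_l\rangle(-1,1),\ e,\ e\big). \tag{3.3}$$

Put $K:=16\Lambda$ and $\delta:=1/(20+5K)$. To absorb long secants, we use a compactly supported $\psi\in C^{1,1}(R^6)$ for which $\operatorname{Sec}D\psi$ is polyhedral and, for some $\delta'>0$,
$$\{(h,z)\;/\;\|z\|\le\delta'\|h\|\}\subset\operatorname{Sec}D\psi\subset\{(h,z)\;/\;\|z\|\le\delta\|h\|\}. \tag{3.4}$$

For this, take the difference of the Moreau envelopes, with parameter 1, of $\max\{1,\|x\|\}$ and $\|x\|$. It is $C^1$ and quadratic on finitely many rational polyhedra (cf. [11]). It equals 1 at the origin and vanishes for $\|x\|\ge2$. A small positive rational multiple $\psi$ has a polyhedral secant cone satisfying the second inclusion. For small $z$, the function $\psi(x)-z^Tx$ attains its maximum over $2B$ at an interior point $x$, so $D\psi(x)=z$. Since $D\psi(x-h)=0$ whenever $\|h\|=4$, the first inclusion follows.

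Fix an integer $m\ge3$ with $2\sup\|D\varphi_{\tau,\theta}\|\le\delta'm$. A *patch* is a tiling $\pi$ of $\{-m,\dots,m\}^2$. Define
$$\Sigma_\pi:=\{(h,\ D\varphi_{\pi,\theta}(x+h)-D\varphi_{\pi,\theta}(x))\;/\;x\in[0,4]^2\times R^4,\ \|h\|\le m,\ \theta\in[0,1]\}.$$
Tiles outside the patch would not affect these secants. The gradient is piecewise affine jointly in $(x,\theta)$, so $\Sigma_\pi$ is a finite union of rational polytopes, computable from $\pi$. For a set $\mathcal P$ of patches, the multifunction
$$G_{\mathcal P}:=\operatorname{Sec}D\psi\ \cup\ \{\lambda w\;/\;\lambda\in R,\ w\in\Sigma_\pi,\ \pi\in\mathcal P\}$$
is therefore admissible, polyhedral and computable.

If $\mathcal P$ contains all patches occurring in a tiling $\tau$, then
$$\operatorname{Sec}D\varphi_{\tau,\theta}\subset G_{\mathcal P}\quad\text{for all }\theta\in[0,1]. \tag{3.5}$$
Indeed, a secant with $\|h\|\le m$ lies in some $\Sigma_\pi$, by translation. All longer secants lie in $\operatorname{Sec}D\psi$, by (3.4).

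Let $G$ be the multifunction belonging to the set of all patches. For $v\in R^2$ put $\hat v:=(v,0)\in R^6$ and $S(v):=[0,1]\cdot G(\hat v)$. We shall use only the directions in
$$V:=\{(1,0),(0,1),(\pm4,1),(1,\pm4)\}\cup(e+4E),$$
where $E:=\{(0,0),(\pm1,0),(\pm2,0),(0,\pm1),(0,\pm2)\}$.

**Lemma 3.2:** The following rules hold. Rules (a) and (b) also hold with the two coordinates of $v$, and the blocks $z^1,z^2$, interchanged.

(a) If $z\in S((1,0))$, then $z^2=0$ or $\|z\|\le\delta$.

(b) If $z\in S((\pm4,1))$ and $\varepsilon:=\|z^2-e\|\le\frac14$, then $\|z^1\|\le K\varepsilon$.

(c) If $a\in E$, $z\in S(e+4a)$ and $z^1=z^2=e$, then $z^0=\langle\sigma,\sigma'\rangle(-1,1)$, where $\sigma'$ lies at displacement $a$ from $\sigma$ in some patch.

(d) If $z\in S(e)$, $z^1\ge e$ and $z^2\ge e$, then $z^1=z^2=e$.

*Proof:* Elements of $S(v)$ coming from $\psi$ satisfy $\|z\|\le\delta\|v\|\le9\delta<\frac34$. They obey (a) and cannot meet the hypotheses of (b)–(d). Every other element has the form
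$$z=\mu s^{-1}\big(D\varphi_{\pi,\theta}(x+s\hat v)-D\varphi_{\pi,\theta}(x)\big),\qquad s>0,\ \mu\in[0,1],$$
where $p$ and $p+sv$ lie in $[-m,m+4]^2$.

Rule (a) holds because the last block of the gradient does not depend on $p_1$. Rule (d) is contained in Lemma 3.1.

In (b), Lemma 3.1 applied to $z^2$ gives $|s-1|\le2\varepsilon$. By periodicity,
$$\|z^1\|\le s^{-1}\|\gamma(p_1\pm4s)-\gamma(p_1\pm4)\|\le16\Lambda\varepsilon.$$

In (c), assume $a_2=0$, the other case being symmetric. Lemma 3.1 applied to $z^2$ gives $s=\mu=\theta=1$, $p_2\in4Z$ and $y_3=y_4=0$. By periodicity, $z^1=\gamma(p_1+1)-\gamma(p_1)$. A second application gives $p_1\in4Z$ and $y_1=y_2=0$. The endpoints are thus $(4k,0)$ and $(4(k+a)+e,0)$, with $k$ and $k+a$ in the patch. Now use (3.3). //

The following lemma is the common step in both main theorems.

**Lemma 3.3:** Let $\Phi=(\Phi^0,\Phi^1,\Phi^2):Z^2\to R^6$ satisfy $\Phi(0)=0$, $\Phi^1(e)=\Phi^2(e)=e$ and
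$$\Phi(p+\lambda v)-\Phi(p)\in\lambda S(v)\qquad(p\in Z^2,\ v\in V,\ \lambda\in Z).$$
Then
$$(\Phi^1,\Phi^2)(4k+(i,j))=(ie,je)\qquad(k\in Z^2,\ i,j\in\{0,1\}), \tag{3.6}$$
and the tile set has a tiling.

*Proof:* *Step 1: the first square.* Consider the increments from $0$ to $(1,0)$ and from $(1,0)$ to $e$. By (a), the block $z^2$ of the first and the block $z^1$ of the second have norm at most $\delta$. Their sum has $z^1=z^2=e$, so both increments have norm at least $1-\delta>\delta$. By (a) again, the two blocks vanish. This proves (3.6) at $(1,0)$. The point $(0,1)$ is treated in the same way.

*Step 2: propagation.* Let $X=(i\pm4,j)$ with $i,j\in\{0,1\}$. We compare $X$ with $U=(1-i,j)$ and $U'=(i,1-j)$.

The vector $X-U$ is horizontal and has length at most 5. So (a) gives
$$\varepsilon:=\|\Phi^2(X)-je\|\le5\delta\le\tfrac14.$$
The vector $(X-U')/(2j-1)$ is one of $(\pm4,1)$, and the corresponding difference quotient has $\|z^2-e\|=\varepsilon$. So (b) gives
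$$\|\Phi^1(X)-ie\|\le K\varepsilon.$$
Therefore $\|\Phi^1(X)-\Phi^1(U)\|\ge1-5K\delta>5\delta$. Now (a) forces $\varepsilon=0$, and (3.6) holds at $X$.

The same argument applies vertically, and to any square on which (3.6) is already known. Induction proves (3.6).

*Step 3: the tiles.* Let $u$ be the second component of $\Phi^0$, and put $w(k,l):=u(4l+e)-u(4k)$. By (3.6), rule (c) applies to this increment whenever $l-k\in E$. In particular, $w(k,k)=\langle\tau_k,\tau_k\rangle$ for a unique tile $\tau_k$.

Let $a=l-k\in E\setminus\{0\}$. The identity $w(k,k)+w(l,l)=w(k,l)+w(l,k)$ reads
$$\langle\tau_k,\tau_k\rangle+\langle\tau_l,\tau_l\rangle=\langle\sigma,\sigma'\rangle+\langle\rho,\rho'\rangle,$$
where $\sigma'$ lies at displacement $a$ from $\sigma$ in some patch. Comparison of ternary digits gives $\sigma,\sigma'\in\{\tau_k,\tau_l\}$. The colors of $\sigma$ and $\sigma'$ differ by $a\not\equiv0\pmod 3$. Hence
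$$\{\tau_k,\tau_l\}=\{\sigma,\sigma'\}. \tag{3.7}$$

*Step 4: orientation.* By (3.7), a horizontal step changes the color of $\tau_k$ by $\pm(1,0)$. Tiles at horizontal distance 2 have different colors, so the sign is constant along each row. Vertical steps preserve the first component of the color, so the sign is the same in all rows. The same holds for columns.

After reflecting the indices $k_1$ and $k_2$ where necessary, both signs are positive. Since $1\not\equiv-1\pmod3$, (3.7) then gives $(\tau_k,\tau_{k+a})=(\sigma,\sigma')$ for $a=(1,0)$ and $a=(0,1)$. Thus $\tau$ is a tiling. //

**Lemma 3.4:** Let $\mathcal P$ be the set of patches occurring in a tiling $\tau$. Then $G_{\mathcal P}=\Delta^2f$ for some $f$ on $R^6$ whose gradient has a global Lipschitz modulus independent of the tile set.

*Proof:* For odd $j$ put $g_j:=\psi$. For even $j$ put
$$\theta_j(x):=\vartheta_j\,\omega(|x|/j),\qquad g_j(x):=\varphi_{\tau,\theta_j(x)}(x),$$
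where $\vartheta_2,\vartheta_4,\dots$ takes each rational value in $[0,1]$ infinitely often. All $g_j$ have compact support. We have $D\theta_j=O(1/j)$ and $D^2\theta_j=O(1/j^2)$, and the $(x,\theta)$-gradient of $\varphi_{\tau,\theta}$ is bounded and Lipschitzian. So the chain rule and (3.5) give
$$Dg_j(x')-Dg_j(x)\in G_{\mathcal P}(x'-x)+\frac cj\|x'-x\|B \tag{3.8}$$
with an absolute constant $c$.

Put $x^j:=(2^{-j},0,\dots,0)$ and
$$f(x):=\sum_j\lambda_j^2\,g_j((x-x^j)/\lambda_j).$$
Choose $\lambda_j\to+0$ so small that the $j$-th term is supported in $B_j:=x^j+\frac1{10}2^{-j}B$ and its gradient has norm at most $4^{-j}$.

If $x\in B_j$ and $x'\in B_l$ with $l>j$, then $\|x-x'\|\ge2^{-j}/4$, whence
$$\|Df(x')-Df(x)\|\le8\cdot2^{-j}\|x'-x\|.$$
For every other pair of points, at most one term contributes, and (3.8) applies. Since $0\in G_{\mathcal P}(h)$ for all $h$, we obtain the Lipschitz bound and $\Delta^2f\subset G_{\mathcal P}$.

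Conversely, take a secant of $D\psi$, or of $D\varphi_{\tau,\theta}$ with rational $\theta$. It is a secant of infinitely many $Dg_j$, with the same endpoints. Hence it belongs to $\Delta^2f$. The multiples of these secants are dense in $G_{\mathcal P}$, and $\Delta^2f$ is closed. //

Now we prove the main results.

**Theorem 3.5:** Let $n\ge6$ be fixed. There is no algorithm which, given a polyhedral admissible $H:R^n\rightrightarrows R^n$,

(1) answers "yes" whenever $H=\Delta^2f$ for a strongly convex $f\in C^{1,1}(R^n)$, and

(2) answers "no" whenever $H$ is not the derivative $\Delta F(0;\cdot)$ of any mapping $F$ Lipschitzian near 0.

In particular, the realization problem is undecidable for Lipschitzian mappings, for Lipschitzian gradients, and for Lipschitzian gradients of strongly convex functions.

*Proof:* Let $n=6$. Fix an integer $M$ exceeding the Euclidean Lipschitz modulus in Lemma 3.4. Given a tile set, compute the finitely many multifunctions
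$$H_{\mathcal P}(h):=G_{\mathcal P}(h)+Mh,$$
where $\mathcal P$ runs over the nonempty sets of patches.

If a tiling exists, then by Lemma 3.4 one of them is $\Delta^2(f+\frac M2|\cdot|^2)$, and this function is strongly convex.

Conversely, suppose that some $H_{\mathcal P}$ is the derivative of a Lipschitzian mapping. Then so is $G_{\mathcal P}$. By (3.3), $G_{\mathcal P}(\hat e)$ contains a vector $z$ with $z^1=z^2=e$. Lemma 2.1 gives $\Phi$ with $\Phi(0)=0$, $\Phi(\hat e)=z$ and $\operatorname{Sec}\Phi\subset G$. Lemma 3.3, applied to $p\mapsto\Phi(\hat p)$, yields a tiling.

Now run the supposed algorithm in parallel on all $H_{\mathcal P}$. If a tiling exists, some run answers "yes". Otherwise all runs answer "no". This contradicts Berger's theorem.

For $n>6$, replace $G_{\mathcal P}$ by $(h,h')\mapsto G_{\mathcal P}(h)\times\{0\}$, and let the function of Lemma 3.4 be independent of the additional variables. The argument is unchanged. //

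**Theorem 3.6:** Consider $P(t)$ on the cone
$$C:=\{(p,y)\in R^6\;/\;p_1=p_2,\ p_1\ge0,\ y\ge0\}.$$
From a tile set one can compute a polyhedral admissible $H$, with $\mathcal F(H)\neq\emptyset$, such that the following hold.

(1) If there is no tiling, then 0 is a strongly stable stationary solution for every $f\in\mathcal F(H)$.

(2) If there is a tiling, then 0 is a non-isolated stationary solution of $P(0)$ for some $f\in\mathcal F(H)$.

(3) In either case, 0 is strongly stable for every $f\in\mathcal F(H)$ whose gradient has one-sided directional derivatives at 0.

Hence it is undecidable whether 0 is strongly stable for all $f\in\mathcal F(H)$. The same holds with "isolated" in place of "strongly stable".

*Proof:* For $v\in V$ put $\ell_v(h):=\hat v^Th/|v|^2$, and define
$$H_0(h):=L\|h\|B\ \cap\ \bigcap_{v\in V}\Big(\ell_v(h)S(v)+L\|h-\ell_v(h)\hat v\|B\Big).$$
Each $S(v)$ is a finite union of rational polytopes containing 0. Splitting according to the signs of the $\ell_v$ and the linear pieces of the norms shows that $H_0$ is polyhedral and computable. It is admissible and star-shaped, and
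$$H_0(\lambda\hat v)\subset\lambda S(v)\qquad(v\in V,\ \lambda\in R). \tag{3.9}$$
Write $Y:=y_1+\dots+y_4$, and define the symmetric matrix $A$ by
$$\tfrac12x^TAx=-p_1Y-\tfrac12(L+1)Y^2.$$
Put $H(h):=H_0(h)+Ah$. This quadratic form belongs to $\mathcal F(H)$.

*Proof of (2).* Let $\tau$ be a tiling, and let $\varphi$ be $\varphi_{\tau,1}$ minus its affine Taylor polynomial at 0. By (3.5), the increment of $D\varphi$ along $\ell_v(h)\hat v$ lies in $\ell_v(h)S(v)$. It differs from the increment along $h$, taken from the same point, by at most $L\|h-\ell_v(h)\hat v\|$. Thus $\operatorname{Sec}D\varphi\subset H_0$.

Lemma 2.2 gives $f_0\in\mathcal F(H_0)$ and $\lambda_j\to+0$ with $Df_0(\lambda_j\hat e)=\lambda_jD\varphi(\hat e)$. The function $f(x):=f_0(x)+\frac12x^TAx$ belongs to $\mathcal F(H)$. Since $A\hat e=(0,-e,-e)$, (3.3) gives
$$Df(\lambda_j\hat e)=\lambda_j\big(\langle\tau_0,\tau_0\rangle(-1,1),\,0,\,0\big).$$
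This vector is orthogonal to $C$. So all points $\lambda_j\hat e$ are stationary solutions of $P(0)$.

*Proof of (1) and (3).* Suppose that 0 is not strongly stable for some $f\in\mathcal F(H)$. Then there are $t^k\to0$ and stationary solutions $x^k\ne0$ of $P(t^k)$ with $x^k\to0$. The $y$-components of $Df(x^k)+t^kx^k$ are nonnegative.

Apply Lemma 2.1 to $Df$, with all base points equal to 0 and $\lambda_k=\|x^k\|$. Along a subsequence we obtain a limit mapping $\Phi$, and $x^k/\lambda_k$ tends to some $h=(s,s,y)\in C\setminus\{0\}$. The $y$-components of $\Phi(h)$ are nonnegative.

Put $\Psi(x):=\Phi(x)-Ax$. Then $\operatorname{Sec}\Psi\subset H_0$, and each $y$-component of $\Psi(h)$ is at least $s+(L+1)Y$. The condition for $v=e$ in the definition of $H_0$ gives some $\zeta\in S(e)$ with
$$\|\Psi(h)-s\zeta\|\le L\|y\|\le LY.$$
Therefore
$$s\zeta^1\ge(s+Y)e,\qquad s\zeta^2\ge(s+Y)e.$$
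If $s=0$, then $Y=0$ and $h=0$, which is excluded. So $s>0$. Rule (d) gives $\zeta^1=\zeta^2=e$, and hence $Y=0$ and $\Psi(s\hat e)=s\zeta$.

By (3.9), the mapping $p\mapsto s^{-1}\Psi(s\hat p)$ satisfies the hypotheses of Lemma 3.3. So a tiling exists, which proves (1).

Moreover, (3.6) gives $\Psi^1(4s\hat e)=0$, whereas $\Psi^1(s\hat e)=se$. Thus $\Phi$ is not positively homogeneous. If $Df$ had one-sided directional derivatives at 0, then $\Phi$ would be that derivative and would be positively homogeneous. This proves (3). //

## 4. A discussion of the results

**4.1.** By a *rule* we mean a first-order sentence about the real ordered field and the graph of $H$. Homogeneity, closedness and the Lipschitz property (P7) of [8] are rules. So are the inclusions
$$H(h+h')\subset H(h)+H(h')\qquad\text{and}\qquad H(h)\subset(\operatorname{conv}\mathcal A(H))h.$$
By [12], any finite list of rules can be checked on a polyhedral $H$. Theorem 3.5 therefore has the following consequence.

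**Corollary 4.1:** Let $n\ge6$, and take finitely many rules which hold for $\Delta^2f$ whenever $f\in C^{1,1}(R^n)$ is strongly convex. Then some polyhedral admissible multifunction satisfies all of them but is not the derivative of any Lipschitzian mapping.

*Proof:* Otherwise checking the rules would be an algorithm as excluded by Theorem 3.5. //

So no finite extension of the list in [8] by such rules describes the possible derivatives. For convex values, Proposition 2.3 gives a description by admissibility and one further rule.

**4.2.** The second-order conditions of [8] establish minimality together with isolation or strong stability. For the family $P(t)$, Proposition 2.4 is the sharpest test of this kind that uses only $H$. Theorem 3.6 shows that it has no exact algorithmic extension to general stationary solutions. Every decidable sufficient condition on $H$ misses some estimate which does guarantee strong stability.

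The constraints defining $C$ in Theorem 3.6 have linearly independent gradients, so the obstruction does not come from a weak constraint qualification. By part (3), it comes from the lack of differentiability. All $C^2$ members of $\mathcal F(H)$ are strongly stable. So are all members which are $C^{1,1}$-selections of $C^2$ functions as in [8, §4.5], since their gradients are piecewise $C^1$ and hence directionally differentiable (cf. [5, §2.2]).

**4.3.** Theorem 3.6 concerns isolation, and strong stability under perturbation of the objective by quadratic forms. It makes no assertion about strong stability under linear perturbations of the objective or right-hand side perturbations of the constraints. For that notion we leave the corresponding decision problem open. We also leave open the questions of Theorems 3.5 and 3.6 in dimensions two to five.
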